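# Learning Decision Trees in Context: Gradient Descent Turns Softmax Attention into CART

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a decision tree means deciding, from noisy labels, which feature to split and where. We prove that gradient pretraining teaches a softmax-attention head to make this decision. The head attends to candidate splits, each described by three label averages. Its score ranges over a linear family of any finite dimension, such as all quadratic forms. Pretraining tasks are noisy random trees, and the only supervision is a held-out label. From every initialization, constant-step gradient descent on a finite corpus aligns the score with the impurity decrease of CART, while the attention scale grows as $t^{1/3}$ up to a logarithm. Applied recursively, the frozen head learns every nondegenerate tree with squared error $O(\log(dN)/N)$ from $N$ examples with $d$ independent features. The required corpus size and training time are polynomial in the inverse margin of the tree and do not depend on $N$ or $d$. Finite pretraining therefore leaves no error floor. The mechanism is competition between splits: tasks with two nearly tied candidates rotate the weights faster than the softmax can saturate.

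## 1 Introduction

A model learns in context when it fits a new dataset during its forward pass, with its weights held fixed. Decision trees were an early test of this ability. Garg et al. (2022) pretrained transformers on random trees and found that they outperformed greedy tree learning on new ones. Tabular foundation models are now pretrained on priors that include trees (Hollmann et al., 2025; Qu et al., 2025), and transformers can be trained to emit the splits of a tree one at a time (Zhuang et al., 2024). Proofs that gradient descent produces an in-context learner have concentrated on other procedures, such as linear regression and nearest neighbors (Zhang et al., 2024; Li et al., 2024).

Le, Lok, Nitanda and Tan (2026) took a first step toward trees. They showed that a two-parameter attention head, pretrained on $m$ tasks of $n$ examples, estimates one threshold from $N$ fresh examples with error $\widetilde O((m\wedge n)^{-1}+N^{-1})$. In their setting the split feature is known, the labels are noiseless, the true threshold supervises training, and the initialization is large. They leave open label noise, learned split features, small initialization, query-label objectives and multidimensional structure. *Whether gradient pretraining can produce an in-context learner of decision trees has, as far as we know, remained open.*

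We answer this question for a head that attends to the cells of a table. Each cell proposes a split of its column at its own value. Fixed averaging heads attach to the cell a token $z=(\bar y^-,\bar y^+,\bar y)$, which lists the mean label to its left, to its right and overall. The trained head assigns it the weight

$$
\pi_w(z)\propto\exp\langle w,\psi(z)\rangle ,\tag{1}
$$

where $\psi$ is a fixed key map. The main example is the score $(1,z)^\top W(1,z)$ with every entry of $W$ trainable. The head passes on the mean label of the side that contains the query.

With infinite contexts, it is elementary that the best split to attend to is the one CART would choose (Breiman et al., 1984). The difficulty is that the objective is nonconvex and its gradient vanishes as attention sharpens, whichever rule the head has adopted. This raises two questions. (1) Does gradient descent find the right rule before the softmax saturates? (2) Is the imperfect rule obtained from a finite corpus good enough for other trees, wider tables and longer contexts?

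Our results answer both.

- **An in-context tree learner with no pretraining floor.** The frozen head, applied recursively, learns noisy trees with unknown features and thresholds at squared error $O(\log(dN)/N)$. One finite pretraining run serves all $N$, all $d$, all continuous product designs and all trees above a given margin (Theorem 3.1).

- **Alignment from every initialization.** Unregularized population gradient descent converges in direction to the CART criterion from every starting point, including zero. Its scale is $\widetilde\Theta(t^{1/3})$ (Theorem 5.3).

- **Near-ties drive learning.** The variance of the score under attention is only polylogarithmic in $|w|$. A misaligned score, however, has a near-tie between unequally good splits on a fraction of order $1/|w|$ of the tasks. We turn this imbalance into a global convergence proof (Lemma 5.1 and Proposition 5.2).

Section 2 defines the model and Section 3 states the main theorem. Section 4 shows which weights give an accurate tree, and Section 5 shows that training reaches them. Related work and limitations follow in Sections 6 and 7. Complete proofs are in the appendices.

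## 2 Problem and attention learner

**Tasks and training data.** A *shape* is a finite binary tree with at least one split and a feature in $\{1,\dots,d_0\}$ at each internal node. Thresholds for a shape are *valid* if every leaf has positive volume in $[0,1]^{d_0}$. A shape, valid thresholds and real leaf values define a function $f$. Let $\underline\alpha$ be the smallest distance from a threshold to $\{0,1\}$.

A pretraining task draws $f$ from a prior. It then draws $n$ context rows and one query independently, with $X\sim\mathrm{Unif}[0,1]^{d_0}$ and $Y=f(X)+\xi$. The noise $\xi$ is independent of $(f,X)$, is centered and has all moments. The corpus consists of $m$ independent tasks. The trees themselves are never observed.

**Assumption 2.1 (Tree prior).** The prior is a finite mixture of shapes, each of which leaves at least one feature unused. Given the shape, the thresholds and leaf values have a joint density, and $\mathbb E[\|f\|_\infty^j\,\underline\alpha^{-1/2}]<\infty$ for all $j\ge0$. One shape of positive probability, called the *rich* shape, splits two features at least three times each. Its density is continuous and positive at all valid thresholds and all leaf values.

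For example, take complete trees of any depth $D\ge3$ with $d_0\ge2^D$, uniformly random features, thresholds uniform in the current cell, and independent Gaussian leaves.

**Attention block.** The block receives a context of size $N$ and a box $B$. A *candidate* is a pair $(c,u)$, where $c$ is a feature and $u=X_{ic}$ for some row $X_i\in B$. We require that both sides $B\cap\{x_c\le u\}$ and $B\cap\{x_c>u\}$ contain at least $\sqrt N$ rows. During pretraining, $N=n$.

The token of a candidate lists the mean labels of its two sides and of $B$. Uniform attention under forward, backward and full masks on the sorted column computes these means. The trained head weights all candidates of all columns by (1). For a query $x$, the value of a candidate is $\bar y^-$ if $x_c\le u$ and $\bar y^+$ otherwise.

**Statistical benchmark.** We also write tokens in the coordinates $(a,b,\bar y)$, where $a=\bar y^--\bar y$ and $b=\bar y-\bar y^+$. If a fraction $p$ of the box lies on the left, the decrease in variance produced by the split is

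$$
r(z)=p(1-p)(\bar y^--\bar y^+)^2=ab .
$$

We call $r$ the *gain*. CART chooses a split of largest gain. The *population gain* of a split is defined in the same way from true conditional means.

All candidates in a box share $\bar y$. Hence (1) is unchanged if we use the centered score

$$
g_w(z)=\langle w,\psi(z)-\psi(\bar y,\bar y,\bar y)\rangle .
$$

Directions with $g_w\equiv0$ neither affect the head nor receive gradient. We discard them, so that $w\mapsto g_w$ is injective.

**Assumption 2.2 (Identifiable keys).** The key map $\psi$ is finite-dimensional and real-analytic on $\mathbb R^3$. It and its first derivatives grow at most polynomially. Some $w_\star$ satisfies $g_{w_\star}=r$. Finally, $(a\partial_a-b\partial_b)g_w\equiv0$ only if $w$ is a multiple of $w_\star$.

The last condition says that no other score depends on the token only through $r$ and $\bar y$. For the quadratic head, the centered scores are spanned by $a,b,a^2,b^2,ab,a\bar y,b\bar y$, so the assumption holds. It still holds after adding any number of cosine features with generic frequencies, because exponential polynomials with distinct frequencies are linearly independent.

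**Objective and optimization.** Pretraining applies the block once to each task, with $B$ the whole space. Let $(X_j^{\rm q},Y_j^{\rm q})$ be the query of task $j$. We minimize

$$
\widehat{\mathcal R}_{m,n}(w)=\frac1m\sum_{j=1}^m\ \sum_{(c,u)}\pi_w^{(j)}(c,u)\,
\ell\big(Y_j^{\rm q},\mathrm{value}^{(j)}_{c,u}(X_j^{\rm q})\big)
$$

by the iteration $\widehat w_{s+1}=\widehat w_s-\gamma\nabla\widehat{\mathcal R}_{m,n}(\widehat w_s)$. Training time is $t=\gamma s$.

All results hold for two losses. With $\ell(y,y')=(y-y')^2$, the objective is the expected squared error of a split sampled from attention, as in Jacobs et al. (1991). With $\ell(y,y')=-yy'$, it is the correlation loss of the usual attention-weighted output.

**Recursive use.** On a fresh context, start from the whole space, choose a split with the frozen head, and repeat on both sides up to depth $L$. A box with no candidate is not split. *Greedy decoding* chooses a candidate of largest attention weight, and *sampled decoding* draws one from $\pi_w$. The predictor $\widehat f$ is the mean label of the leaf. One query needs only the $L$ applications of the block along its own path.

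## 3 Learned trees and transfer

A fresh task may have any number $d$ of features. We assume that the features are independent with continuous distributions, that $|Y|\le M$, and that $\mathbb E[Y\mid X]=f(X)$. This includes classification with label noise.

A set of $q$ feature–threshold pairs cuts the space into a grid of cells. A *grid box* is a box that is a union of cells. We say that $f$ has *$q$ thresholds and margin $\kappa$* if, for some such grid:

1. $f$ is constant on each cell, and each cell has probability at least $\kappa$;
2. every grid box on which $f$ is not constant has a split of population gain at least $\kappa$.

**Theorem 3.1 (Learned tree induction).** Suppose Assumptions 2.1 and 2.2 hold. Fix a sufficiently small step size $\gamma$ and any initialization. There are constants $C,t_0$ such that, if $m\wedge n\ge C$, the following holds with probability at least $1-C/m$, simultaneously for all iterates with $t_0\le t\le(m\wedge n)^{1/5}$.

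(a) Write $\widehat w_s=\beta w_\star+v$ with $v\perp w_\star$. Then

$$
C^{-1}t^{1/3}\le\beta\le Ct^{1/3}\log t,\qquad |v|/\beta\le Ct^{-1/6}\log t .\tag{2}
$$

On every table with labels bounded by $M$, greedy decoding therefore chooses a candidate whose gain is within $C_Mt^{-1/6}\log t$ of the largest.

(b) Consider any fresh task with $q$ thresholds and margin $\kappa$, and suppose $t\ge C_M\kappa^{-A}$. For every $N\ge2$ and $L\ge\max(q,1)$, greedy decoding satisfies

$$
\|\widehat f-f\|_{L^2}^2\le C_M\,\big(2^L+\kappa^{-A}\big)\,\frac{L\log(dN)}{N}\tag{3}
$$

with probability at least $1-2/N$ given the corpus. Sampled decoding satisfies the same bound with the additional term $C_M\kappa^{-A}t^{-1/3}\log(dN)$.

The exponent $A$ is absolute. The other constants depend on the prior, the pretraining noise, $\psi$, $\gamma$, the initialization and, where indicated, $M$.

Bound (3) contains no term in $m$, $n$ or $t$. Its dependence on $N$ is optimal up to the logarithm, since estimating a single mean already costs $1/N$. The fresh tree need not lie in the support of the prior.

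**Which trees have a margin.** Fix a tree or a sum of trees. Almost every choice of leaf values gives a positive margin. Indeed, suppose that some leaf meets a grid box in a proper sub-box. The indicator of that leaf has a nonconstant marginal on the box. For some split, $\bar y^--\bar y^+$ is thus a nonzero linear form in the leaf values. If no leaf does so, then $f$ is constant on the box.

For random oblivious trees the constants are polynomial in the number of leaves. Take $D$ distinct features, one threshold for each between its quartiles, and $k=2^D$ leaf values independent and uniform on $[-1,1]$. Each linear form above has a coefficient of size at least $2^{-D}$, and there are $3^D$ grid boxes. A union bound gives $\kappa\ge c\delta^2k^{-6}$ with probability $1-\delta$. With $L=D$, the error is then $\mathrm{poly}(k/\delta)\log(dN)/N$, after pretraining of size $\mathrm{poly}(k/\delta)$.

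## 4 From weights to statistical accuracy

The absence of a pretraining floor comes from the shape of the gain near its maxima.

**Gain between thresholds.** Fix a box and a feature, and index splits by their conditional left mass $p$. Let $S(p)$ be the conditional expectation of $(f-\bar y)\mathbf 1\{\text{left side}\}$. Then $a=S/p$ and $b=S/(1-p)$. Because the features are independent, $S$ is affine on each *piece*, meaning each interval between consecutive thresholds or edges of the box. Writing $S=A_0(1-p)+A_1p$ on a piece gives

$$
r(p)=A_0^2\,\frac{1-p}{p}+2A_0A_1+A_1^2\,\frac p{1-p},\qquad r''(p)\ge2(A_0^2+A_1^2).\tag{4}
$$

A positive maximum of the gain is therefore a corner located at a true threshold. A small smooth change of the criterion may alter which corner wins, but it does not move the corners.

**Proposition 4.1 (Accuracy of a fixed head).** There is an absolute $A'$ with the following property. Consider a fresh task with $q$ thresholds and margin $\kappa$. Let $N\ge2$, $L\ge\max(q,1)$ and $\varepsilon_N=L\log(dN)/N$. Let $w=\beta w_\star+v$ with $\beta>0$ and $|v|/\beta\le c_M\kappa^{A'}$. With probability at least $1-1/N$, every tree grown to depth $L$ by choosing candidates whose scores are within $\beta\tau$ of the maximum satisfies

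$$
\|\widehat f-f\|_{L^2}^2\le C_M\left[2^L\varepsilon_N+\kappa^{-A'}(\varepsilon_N+\tau)\right].
$$

Appendix E gives the proof. Training thus needs only to bring $w$ within an angle of $w_\star$ that does not depend on $N$ or $d$.

## 5 From pretraining to weight guarantees

### 5.1 Population alignment and sharpening

With infinite contexts, the candidates are the points $(c,u)\in\{1,\dots,d_0\}\times[0,1]$, and the tokens are true conditional means. Attention has density proportional to $e^{g_w}$. Write $\mathbb E_w$, $\mathrm{Var}_w$ and $\mathrm{Cov}_w$ for moments under this density, and $\mathbb E$ for expectation over the task. Define

$$
J(w)=\mathbb E\,\mathbb E_w[r],\qquad
\Sigma(w)=\mathbb E\,\mathrm{Cov}_w(\psi),\qquad
V(w)=w_\star^\top\Sigma(w)w_\star=\mathbb E\,\mathrm{Var}_w(r).
$$

For either loss, the population risk is a constant minus $J$.

**Lemma 5.1 (Gradient and score variance).** We have $\nabla J(w)=\Sigma(w)w_\star$. The functions $J$ and $\Sigma$ are bounded, and $\nabla J$ is Lipschitz. Both $J$ and $V$ are continuous and positive. Moreover,

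$$
w^\top\Sigma(w)w\le C\log^2(2+|w|).\tag{5}
$$

A gradient step increases $\langle w,w_\star\rangle$ by $\gamma V$. By (5) and Cauchy–Schwarz, it increases $|w|^2$ by at most about $\gamma\sqrt V\log|w|$. The weights therefore rotate toward $w_\star$ whenever $V$ is much larger than $|w|^{-2}\log^2|w|$. The next proposition supplies this inequality in every wrong direction that training can visit. It is the main step of the paper. Let $\omega_\star=w_\star/|w_\star|$.

**Proposition 5.2 (Competition between splits).**

(a) For all $J_0,\theta>0$ there are $c,R_0>0$ such that

$$
|w|\ge R_0,\quad J(w)\ge J_0,\quad \big|w/|w|-\omega_\star\big|\ge\theta
\quad\Longrightarrow\quad V(w)\ge c/|w| .
$$

(b) There are $c,\beta_0>0$ and $\theta_0\in(0,1]$ such that, throughout the region

$$
\mathcal G=\{\beta w_\star+v:\ v\perp w_\star,\ \beta\ge\beta_0,\ |v|\le\theta_0\beta\},
$$

we have $v^\top\Sigma(w)v\ge c|v|^2/\beta$ and $V(w)\ge c/\beta^2$.

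**Theorem 5.3 (Population alignment and sharpening).** For every sufficiently small $\gamma$ and every initialization, the iterates $w_{s+1}=w_s+\gamma\nabla J(w_s)$ eventually remain in $\mathcal G$. They satisfy (2) for all sufficiently large $t$.

Appendices B and C prove these two statements.

### 5.2 Finite pretraining

**Proposition 5.4 (Gradient approximation).** For $m\wedge n\ge C$, with probability at least $1-C/m$,

$$
\big|\nabla\widehat{\mathcal R}_{m,n}(w)+\nabla J(w)\big|\le m^{-1/3}+C(1+|w|)\,n^{-1/4}\qquad\text{for all }|w|\le m .
$$

We use this bound in two stages, following the scheme of Le et al. (2026). For a fixed number of steps, the empirical iterates track the population iterates into $\mathcal G$. After that, we need only that the gradient error is a small multiple of $\beta^{-2}$. This requirement sets the horizon in Theorem 3.1.

## 6 Related Work

**Trees and learned estimators.** The closest work is Le et al. (2026). Their head pools raw labeled observations, and their experiments show that it fails under one percent label noise. Our head is different, so our theorem does not contain theirs. Garg et al. (2022) and Zhuang et al. (2024) give empirical evidence for in-context tree learning. Li and Yang (2026) prove statistical guarantees for meta-learned estimators in regular models through approximation and generalization bounds.

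**Greedy tree induction.** That impurity criteria peak at boundaries is classical (Fayyad and Irani, 1992). The corresponding fact for step functions underlies binary segmentation (Venkatraman, 1992; Fryzlewicz, 2014). Proposition 4.1 adapts that argument to boxes and to an inexact criterion. Guarantees for CART itself include Chi et al. (2022) and Klusowski and Tian (2024). Greedy splitting needs some nondegeneracy, since it fails on parity-like targets (Tan et al., 2024).

**Softmax optimization.** Our population objective is that of a contextual bandit with a linear softmax policy. Mei et al. (2020) prove global convergence for tabular policies. Mei et al. (2023) study linear policies on a finite action set under ordering conditions, and use monotone progress along a reward-aligned direction. Probability mass near a decision boundary excludes bad stationary points in nonconvex halfspace learning (Diakonikolas et al., 2020), and near-ties play that role here. Our comparison of $\langle w,w_\star\rangle$ with $|w|^2$ follows the pattern of the perceptron argument (Novikoff, 1962).

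**Growth of attention scale.** Le et al. obtain the exponent $1/4$ for their head. The exponent $1/3$ has been derived in other softmax models and observed in language models (Liu et al., 2026a,b; Kühn et al., 2026). Theorem 3.1 establishes it, up to a logarithm, for split selection trained on a finite corpus.

## 7 Discussion

Two different features of trees do the work. Competition between splits identifies the criterion during pretraining. Corners in the gain then make the remaining error in that criterion harmless on a fresh task. Together they let a fixed amount of pretraining support arbitrarily precise threshold estimates.

**Scope and further questions.** Only the attention score is trained. The averaging heads, key map, values and recursion are fixed. Pretraining uses one application of the block, and we do not analyze training through the recursion or under the squared error of the attention-averaged output. The entry time into $\mathcal G$ comes from compactness and is not explicit. The exponents $1/5$ and $1/6$ are not optimized. Independence of the fresh features is essential to (4). For general trees, the constant in (3) can be exponential in the number of leaves even for well-behaved leaf values. It remains open whether training through the recursion can discover a rule that improves on greedy splitting.

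## References

- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees.* Wadsworth.
- Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics.*
- Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *COLT.*
- Fayyad, U. and Irani, K. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning.*
- Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Annals of Statistics.*
- Garg, S., Tsipras, D., Liang, P. and Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS.*
- Hollmann, N. et al. (2025). Accurate predictions on small data with a tabular foundation model. *Nature.*
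- Jacobs, R., Jordan, M., Nowlan, S. and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Computation.*
- Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. *JASA.*
- Kühn, M., Thelge, Y. and Rosenow, B. (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- Le, H. H., Lok, J., Nitanda, A. and Tan, Y. S. (2026). Learning decision-stump thresholds in context: Dynamics of softmax attention. arXiv:2610.07074.
- Li, X. and Yang, Y. (2026). Learning to infer: Statistical inference through meta learning. arXiv:2611.33742.
- Li, Z. et al. (2024). One-layer transformer provably learns one-nearest neighbor in context. *NeurIPS.*
- Liu, Y., Liu, Z., Pehlevan, C. and Gore, J. (2026a). Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
- Liu, Y., Kangaslahti, S. and Gore, J. (2026b). Emergent one-third scaling law as attention tries to concentrate. arXiv:2609.32100.
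- Mei, J., Xiao, C., Szepesvári, C. and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML.*
- Mei, J. et al. (2023). Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS.*
- Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata.*
- Qu, J., Holzmüller, D., Varoquaux, G. and Le Morvan, M. (2025). TabICL: A tabular foundation model for in-context learning on large data. *ICML.*
- Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. Preprint.
- Venkatraman, E. S. (1992). *Consistency Results in Multiple Change-Point Problems.* PhD thesis, Stanford University.
- Zhang, R., Frei, S. and Bartlett, P. (2024). Trained transformers learn linear models in-context. *JMLR.*
- Zhuang, Y., Liu, L., Singh, C., Shang, J. and Gao, J. (2024). Learning a decision tree algorithm with transformers. *TMLR.*

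# Supplementary Material

**Roadmap.**

- Appendix A describes the population tokens and proves Lemma 5.1.
- Appendix B constructs near-ties and proves Proposition 5.2.
- Appendix C analyzes exact and perturbed gradient descent.
- Appendix D proves the gradient approximation.
- Appendix E proves the fresh-context bound.
- Appendix F assembles Theorem 3.1.

Constants $c,C$ may change from line to line.

## A Structure of the population tokens

For a pretraining task, set $\bar y=\int f$ and $S_c(u)=\int(f-\bar y)\mathbf 1\{x_c\le u\}\,dx$. The token of $(c,u)$ has coordinates

$$
(a,b,\bar y)=\big(S_c(u)/u,\ S_c(u)/(1-u),\ \bar y\big),
$$

so $ab\ge0$. The function $S_c$ vanishes at $0$ and $1$ and is piecewise affine, with knots at the thresholds on feature $c$. We call its values at these thresholds the *heights*.

Let $f_c(u)=\mathbb E[f(X)\mid X_c=u,f]$. The derivative of $\bar y^-$ in $u$ is $(f_c-\bar y^-)/u$, which vanishes for $u<\underline\alpha$. A symmetric statement holds for $\bar y^+$. Hence each token path extends to $[0,1]$ and is $C\|f\|_\infty/\underline\alpha$-Lipschitz. The gain is zero at $u=0$ and $u=1$. On an unused feature, every centered score is zero.

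**Lemma A.1 (Height coordinates).** Fix a shape and valid, distinct thresholds. The map from the leaf values to $\bar y$ and the heights is a linear bijection.

*Proof.* The dimensions agree, so it suffices to prove injectivity. If $\bar y$ and all heights vanish, then every $f_c$ vanishes. Take a node whose children are both leaves, with feature $c$ and threshold $\alpha$. The jump of $f_c$ at $\alpha$ is a positive multiple of the difference of the two leaf values, so these values agree. Merge the two leaves and repeat. Thus $f$ is constant and equals $\bar y=0$. ∎

The bijection depends continuously on the thresholds. The thresholds, $\bar y$ and the heights therefore have a joint density. For the rich shape, this density is locally bounded below wherever the thresholds are valid and distinct.

Call $(c,u)$ *regular* if it is interior to a piece and $r'(u)\ne0$.

**Lemma A.2 (Irregular points).** A task has finitely many irregular points of positive gain. For any fixed Lebesgue-null set $Z\subset\mathbb R^3$, almost surely none of their tokens lies in $Z$.

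*Proof.* At a threshold $\alpha$, the triple $(\alpha,S_c(\alpha),\bar y)$ has a density. The map $(u,S)\mapsto(a,b)$ is a diffeomorphism where $S\ne0$. This settles the thresholds.

Inside a piece, (4) shows that $r'=0$ exactly when $A_0(1-u)=\pm A_1u$. The minus sign gives $r=0$. The plus sign gives at most one point of positive gain, and its token is $(2A_1,2A_0,\bar y)$. This cannot occur on an end piece, where $A_0A_1=0$. On any other piece, given the thresholds, $(A_0,A_1)$ is an invertible linear function of two heights. Hence $(2A_1,2A_0,\bar y)$ has a density. ∎

*Proof of Lemma 5.1.* Differentiation gives $\nabla\mathbb E_w[r]=\mathrm{Cov}_w(\psi,r)=\mathrm{Cov}_w(\psi)w_\star$. The Hessian is a third central moment. Uniformly in $w$, these quantities are bounded by polynomials in $\|f\|_\infty$, which are integrable. By Lemma A.1, the gain is almost surely a nonconstant nonnegative function. Thus $J,V>0$.

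On each column, $g_w$ is $H$-Lipschitz with $H=|w|\,\mathrm{poly}(\|f\|_\infty)/\underline\alpha$. It is therefore within $1$ of its maximum on an interval of length at least $1/(1+H)$. The attention density consequently satisfies

$$
\pi_w\le3(1+H)\,e^{g_w-\max g_w},\qquad
\pi_w\{\max g_w-g_w>x\}\le3d_0(1+H)e^{-x}.\tag{6}
$$

Integrating the tail gives $\mathrm{Var}_w(g_w)\le C\log^2(2+H)$. Averaging over tasks proves (5). ∎

## B Proof of competition between splits

### B.1 Constructing near-ties

For $z=(a,b,\bar y)$, write $z(\sigma)=(\sigma a,\sigma b,\bar y)$. Call $z$ a *record* of a score $g$ if $ab>0$ and the function $\phi(\sigma)=g(z(\sigma))$ satisfies

$$
\phi'(1)>0,\qquad \phi(\sigma)<\phi(1)\quad\text{for }0\le\sigma<1 .
$$

Since $\phi(0)=0$, every record has positive score. The records form an open set: the derivative condition controls $\sigma$ near $1$, and the remaining values of $\sigma$ form a compact set with a strict gap.

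Records exist whenever $g(z)>0$ for some $z$ with $ab>0$. Indeed, the analytic function $\phi$ then has finitely many critical values on $[0,1]$. The first point at which it reaches a noncritical level in $(0,\phi(1))$ gives a record.

**Lemma B.1 (Near-ties).** Let $z_1,z_2$ be records of $g_\omega$ with the same $\bar y$ and the same value of $g_\omega$. Suppose that $g_h(z_1)\ne g_h(z_2)$. Then there are $c,R_0>0$ and neighborhoods of $\omega$ and $h$ such that

$$
h'^{\top}\Sigma(R\omega')\,h'\ge c/R
$$

for all $R\ge R_0$ and all $\omega',h'$ in these neighborhoods.

*Proof.* **An ideal configuration.** Suppose that the tokens of column 1 fill the segment from $(0,0,\bar y)$ to $z_1$. Let those of column 2 fill the segment from $(0,0,\bar y)$ to $z_2(\sigma)$, and let all other tokens equal $(0,0,\bar y)$. Let $\sigma$ range over a closed interval $I$ with $1$ in its interior. Take $I$ so short that every $z_2(\sigma)$ is a record and $g_h(z_2(\sigma))$ stays away from $g_h(z_1)$.

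On each segment, the far endpoint is the unique maximizer of $g_\omega$. By compactness, there is $\eta>0$ such that:

1. for all $\sigma\in I$, the maximum scores on columns 1 and 2 exceed those on all other columns by at least $\eta$;
2. the maximum on column 2 minus that on column 1 is at most $-\eta$ at one end of $I$ and at least $\eta$ at the other;
3. for all $\sigma\in I$, if one token from each of columns 1 and 2 is within $\eta$ of its column maximum, then their values of $g_h$ differ by at least $\eta$.

With $\eta$ reduced by a constant factor, these properties survive small changes of $\omega$ and $h$. They also survive small changes of the token sets in Hausdorff distance.

**Realization by trees.** Name the two repeated features of the rich shape 1 and 2. Put $u_i=b_i/(a_i+b_i)\in(0,1)$. Validity is preserved by increasing homeomorphisms of each coordinate. We may therefore choose valid, distinct thresholds such that all those on feature $i$ lie within $\delta$ of $u_i$.

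On each of these two features, select a threshold that is neither the first nor the last. Using Lemma A.1, give the selected thresholds heights $a_1u_1$ and $\sigma a_2u_2$. Set all other heights to zero, and take the prescribed $\bar y$. Then $S_1$ and $S_2$ are narrow tents. Their token sets are within $O(\delta)$ of the ideal segments, uniformly in $\sigma$.

Fix $\delta$ small. Let all task coordinates other than $\sigma$ vary in a small compact box $U$ with nonempty interior. Properties 1–3 then hold on $U\times I$ for all $\omega',h'$ near $\omega,h$. On this set the prior density is bounded below, and the tokens are uniformly Lipschitz in $(u,\sigma)$.

**Probability of a near-tie.** For each column $i$, define

$$
G_i=R^{-1}\log\int_0^1e^{Rg_{\omega'}}\,du .
$$

As $R\to\infty$, $G_i$ converges uniformly to the column maximum. It is Lipschitz in $\sigma$, uniformly in $R$. By property 2 and the intermediate value theorem, each point of $U$ has an interval of values of $\sigma$, of length $c/R$, on which $|G_1-G_2|\le1/R$. These tasks have probability at least $c/R$.

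On these tasks, property 1 shows that each of the two columns receives mass at least $1/(1+e)-o(1)$. Within a column, all but $o(1)$ of the mass lies on tokens within $\eta$ of the column maximum, by the argument for (6). Property 3 now gives $\mathrm{Var}_{R\omega'}(g_{h'})\ge c$. Averaging over tasks proves the lemma. ∎

### B.2 Proof of Proposition 5.2(a)

Suppose the statement fails. Then there are $w_j=R_j\omega_j$ with $|\omega_j|=1$ such that

$$
R_j\to\infty,\qquad \omega_j\to\omega\ne\omega_\star,\qquad J(w_j)\ge J_0,\qquad R_jV(w_j)\to0 .
$$

**Case 1: $g_\omega$ is positive somewhere on $\{ab>0\}$.** Then $\omega\ne-\omega_\star$, so $\omega$ is not a multiple of $w_\star$. By Assumption 2.2, the analytic function $(a\partial_a-b\partial_b)g_\omega$ is not identically zero. The records form a nonempty open set, so this function is nonzero at some record $z_1$.

The same operator annihilates $r$, and $r$ has nonzero gradient at $z_1$. Hence $(a,b)\mapsto(g_\omega,r)$ is a local diffeomorphism there, with $\bar y$ held fixed. Some nearby record $z_2$ therefore has the same $\bar y$, the same score and a different gain. Lemma B.1 with $h=w_\star$ gives $R_jV(w_j)\ge c$ for large $j$, a contradiction.

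**Case 2: $g_\omega\le0$ on $\{ab>0\}$.** We show that $J(w_j)\to0$ along a subsequence. Pass to a subsequence on which $R_j\mathrm{Var}_{w_j}(r)\to0$ for almost every task. The zero set of the nonzero analytic function $g_\omega$ is null. By Lemma A.2, almost every task also has $g_\omega<0$ at all its irregular points of positive gain. Fix a task with both properties.

An unused feature has score zero. Hence small fixed neighborhoods of those irregular points receive attention mass tending to zero.

Next, let $\mathcal K$ be a compact set of regular points in one column. Write $\pi=\pi_{w_j}$, $\bar r=\mathbb E_{w_j}[r]$ and $\delta=R_j^{-1/2}$. Near $\mathcal K$ we have $|(\log\pi)''|\le CR_j$ and $|r'|\ge c$. The first bound gives $\pi(u+\delta)\pi(u-\delta)\ge c\,\pi(u)^2$. Thus, for large $j$ and $u\in\mathcal K$,

$$
\pi(u+\delta)+\pi(u-\delta)\ge c\,\pi(u),\qquad |r(u\pm\delta)-r(u)|\ge2c\delta .
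$$

Either $|r(u)-\bar r|\ge c\delta$, or both $|r(u\pm\delta)-\bar r|\ge c\delta$. In either case,

$$
\delta^2\pi(u)\le C\sum_{i=-1}^{1}\pi(u+i\delta)\,\big(r(u+i\delta)-\bar r\big)^2 .
$$

Integration over $\mathcal K$ gives $\pi(\mathcal K)\le CR_j\mathrm{Var}_{w_j}(r)\to0$.

For each $\epsilon>0$, the compact set $\{r\ge\epsilon\}$ is covered by the neighborhoods above and finitely many such sets $\mathcal K$. Hence $\mathbb E_{w_j}[r]\to0$. Dominated convergence gives $J(w_j)\to0$, contradicting $J(w_j)\ge J_0$. ∎

### B.3 Proof of Proposition 5.2(b)

Every token with $ab>0$ is a record of $g_{\omega_\star}$. Let $h\perp w_\star$ be a unit vector. By Assumption 2.2 and analyticity, $(a\partial_a-b\partial_b)g_h$ is nonzero somewhere on $\{ab>0\}$. Thus $g_h$ separates two records with the same gain and the same $\bar y$, and Lemma B.1 applies to $(\omega_\star,h)$. Cover the unit sphere of $w_\star^\perp$ by finitely many of the resulting neighborhoods. For small $\theta_0$ and large $\beta_0$, this gives $v^\top\Sigma(w)v\ge c|v|^2/\beta$ on $\mathcal G$.

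For the second bound, fix a task whose largest gain $r_{\max}$ is positive. By the strict convexity in (4), the maximizers are finitely many thresholds, and the one-sided derivatives of $r$ there are nonzero. For small $\eta$, the set $\mathcal N=\{r\ge r_{\max}-\eta\}$ is therefore a finite union of intervals on which $r$ is monotone with $|r'|\ge c$.

On $\mathcal G$ we have $|g_w/\beta-r|\le C\theta_0$. For small $\theta_0$ and large $\beta_0$, (6) gives $\pi_w(\mathcal N)\ge1/2$ and $\pi_w\le C\beta$. For any number $r_0$, the part of $\mathcal N$ where $|r-r_0|\le c'/\beta$ has mass at most $Cc'$. This is at most $1/4$ for small $c'$, so $\mathrm{Var}_w(r)\ge c/\beta^2$.

The constants in this argument depend on the task. They can be chosen uniformly on a set of tasks of positive probability, which proves $V(w)\ge c/\beta^2$. ∎

## C Gradient descent

Take $\gamma\le1$ smaller than the inverse Lipschitz constant of $\nabla J$. Since $\Sigma$ is bounded and positive semidefinite,

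$$
|\Sigma(w)w_\star|^2\le CV(w)\le C'.\tag{7}
$$

**Lemma C.1 (Capture).** For any $\beta_0,\theta_0>0$ and any initialization, population gradient descent visits the interior of $\mathcal G$.

*Proof.* By smoothness, $J(w_{s+1})\ge J(w_s)+\frac\gamma2|\nabla J(w_s)|^2$. Thus $J(w_s)\ge J(w_0)>0$ and $\nabla J(w_s)\to0$. It follows that $V(w_s)\to0$. Since $V$ is positive and continuous, $|w_s|\to\infty$.

It remains to show that $w_s/|w_s|$ comes arbitrarily close to $\omega_\star$ at arbitrarily late times. Otherwise Proposition 5.2(a) gives $V(w_s)\ge c/|w_s|$ for all $s\ge s_1$. By Cauchy–Schwarz, (5) and (7),

$$
|w_{s+1}|^2-|w_s|^2
\le C\gamma\sqrt{V(w_s)}\,\log|w_s|+C\gamma^2V(w_s)
\le C\gamma V(w_s)\,|w_s|^{1/2}\log|w_s| .
$$

Also $\gamma V(w_s)=\langle w_{s+1}-w_s,w_\star\rangle$. Sum from $s_1$ to a time at which $|w_s|$ reaches a new maximum $R$. This gives $R^2\le C+CR^{3/2}\log R$, which is false for large $R$. ∎

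**Lemma C.2 (Continuation with errors).** After enlarging $\beta_0$, there is $c_1>0$ with the following property. Suppose that $w_{s_0}\in\mathcal G$ and

$$
w_{s+1}=w_s+\gamma\big(\Sigma(w_s)w_\star+\delta_s\big),\qquad|\delta_s|\le c_1\beta_s^{-2},\qquad s_0\le s<s_1 .
$$

Then $w_s\in\mathcal G$ for $s_0\le s\le s_1$. With $t'=2+\gamma(s-s_0)$,

$$
c\,t'^{1/3}\le\beta_s\le C\,t'^{1/3}\log t',\qquad |v_s|\le C\sqrt{\beta_s}\,\log\beta_s .
$$

The constants depend on the starting point only through an upper bound on $|w_{s_0}|$.

*Proof.* Consider a step from $w\in\mathcal G$, and mark updated quantities by $+$. By Proposition 5.2(b), the error is at most a small multiple of $V=V(w)$. Hence

$$
c\gamma V\le\beta^+-\beta\le C\gamma V.\tag{8}
$$

Expanding $w^\top\Sigma w$ gives the identity

$$
2v^\top\Sigma w_\star=\frac{w^\top\Sigma w-v^\top\Sigma v}{\beta}-\beta V .
$$

By (7), the remaining terms in $|v^+|^2-|v|^2$ are at most $2\gamma|v||\delta_s|+C\gamma^2V$. For small $c_1$ and large $\beta_0$, this is at most $\gamma\beta V/2$. Using (5) and Proposition 5.2(b), we obtain

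$$
|v^+|^2-|v|^2\le\frac\gamma\beta\left(C\log^2\beta-\frac{c|v|^2}{\beta}\right)-\frac{\gamma\beta V}2 .\tag{9}
$$

If the expression in parentheses is nonpositive, then $|v|$ does not increase. Otherwise $|v^+|\le|v|+C\le C\sqrt\beta\log\beta$, which is at most $\theta_0\beta$ for large $\beta_0$. Since $\beta$ increases, the iterates stay in $\mathcal G$, and the bound on $|v_s|$ follows.

By (8) and $V\ge c/\beta^2$, each step increases $\beta^3$ by at least $c\gamma$. This is the lower bound on $\beta_s$.

For the upper bound, (8) gives $(\beta^+)^2-\beta^2\le C\gamma\beta V$. By (9), for small $c_2$ each step increases $|v|^2+c_2\beta^2$ by at most $C\gamma\beta^{-1}\log^2\beta$. By the lower bound, this is at most $C\gamma\,t'^{-1/3}\log^2t'$. Summing gives $\beta_s^2\le Ct'^{2/3}\log^2t'$. ∎

Theorem 5.3 follows from Lemma C.1 and Lemma C.2 with $\delta_s=0$.

## D Proof of the gradient approximation

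For one task, let $Z$ denote a sufficiently large polynomial in $\|f\|_\infty$, $|Y^{\rm q}|$ and the largest norm of an empirical token. Each token entry is at most $\|f\|_\infty$ plus the largest absolute running mean of the noise along a sorted column, read from either end. Running means form a reverse martingale. Doob's inequality therefore bounds every conditional moment of $Z$ given $f$ by a polynomial in $\|f\|_\infty$, uniformly in $n$. The gradient and Hessian of the task's loss are bounded by $Z$, uniformly in $w$.

**Finitely many tasks.** By the Marcinkiewicz–Zygmund inequality, the empirical gradient at a fixed $w$ differs from its mean by more than $m^{-1/3}/2$ with probability at most $C_jm^{-j/6}$, for every $j\ge2$. Take a union bound over a $1/m$-net of $\{|w|\le m\}$, whose size is polynomial in $m$. The corpus average of $Z$ is bounded with probability $1-C/m$, which extends the estimate off the net. The uniform deviation is thus at most $m^{-1/3}$ with probability $1-C/m$.

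**Finite contexts.** In each column, divide $[0,1]$ into equal intervals, one for each candidate in increasing order. For $u$ in an interval, let $\widehat u$ be that candidate's threshold and $\widehat z(u)$ its token. Empirical attention is then the density proportional to $\exp\langle w,\psi(\widehat z(u))\rangle$ on the same space as population attention. With $z(u)$ the population token, put

$$
\Delta=\sup_{c,u}\big(|\widehat z(u)-z(\widehat u)|+|z(\widehat u)-z(u)|\big).
$$

We claim that

$$
\mathbb E[\Delta^2\mid f]^{1/2}\le C(1+\|f\|_\infty)\,\underline\alpha^{-1/2}n^{-1/4}.\tag{10}
$$

Let $D_n$ be $n^{-1/2}$ plus the largest Kolmogorov distance between a column's empirical distribution and the uniform distribution. Then $\mathbb ED_n\le Cn^{-1/2}$ and $|\widehat u-u|\le CD_n$. The second term of $\Delta$ is therefore at most

$$
C\|f\|_\infty\min(1,D_n/\underline\alpha)\le C\|f\|_\infty(D_n/\underline\alpha)^{1/2}.\tag{11}
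$$

For the first term, consider the left mean and write $Y_i=f_c(X_{ic})+\zeta_i$. Given $f$ and column $c$, the $\zeta_i$ are independent and centered. Apply Doob's inequality on dyadic ranges. The largest of their running means over at least $\sqrt n$ terms has second moment at most $C(1+\|f\|_\infty^2)n^{-1/2}$.

The left sample mean of $f_c$ is exact if $\widehat u<\underline\alpha$. Otherwise its error is bounded by (11), because $f_c$ has total variation at most $C\|f\|_\infty$. The right and overall means are handled in the same way. This proves (10).

Now average a candidate's loss over the query. If its token were $z(\widehat u)$, the result would be a task constant minus $r(z(\widehat u))$. The actual result is therefore within $Z\Delta$ of that constant minus $r(z(u))$.

The empirical and population keys differ by at most $Z\Delta$. The two attention densities consequently differ by at most $C|w|Z\Delta$ in total variation. Each gradient is a covariance of key and loss, so, after enlarging $Z$, the gradients differ by at most $(1+|w|)Z\Delta$. Conditional Cauchy–Schwarz, (10) and Assumption 2.1 bound the expectation by $C(1+|w|)n^{-1/4}$. This proves Proposition 5.4. ∎

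## E Fresh-context transfer

The procedure commutes with increasing transformations of each feature, so we may take $X$ uniform on $[0,1]^d$. Constants may depend on $M$ and $\psi$. We write $K$ for a quantity bounded by $C\kappa^{-j}$ with $j$ absolute, and put $\theta=|v|/\beta$.

We may assume that $\varepsilon_N$ and $\tau$, like $\theta$, are at most $c\kappa^{A'}$ with $c$ small and $A'$ large. Otherwise the claimed bound exceeds $4M^2$ once $C_M$ is large. The grid has at least $q+1$ cells, so $q\le1/\kappa$. Every grid interval has length at least $\kappa$.

### E.1 Uniform deviations

Let $P_N$ be the empirical measure of the context. With probability at least $1-1/N$, every box $Q$ defined by at most $L+1$ inequalities satisfies

$$
|(P_N-P)\mathbf 1_Q|+|(P_N-P)Y\mathbf 1_Q|\le C\big(\sqrt{P(Q)\varepsilon_N}+\varepsilon_N\big).\tag{12}
$$

To see this, apply Bernstein's inequality to the nonnegative functions $\mathbf 1_Q$ and $(Y+M)\mathbf 1_Q$, for boxes whose endpoints are multiples of $1/N$. There are at most $(2d(N+1))^{L+1}$ such boxes. Any other box lies between two of them whose volumes differ by at most $(L+1)/N$. We work on this event.

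For a split, let $\mu_\pm$ be the masses of its sides and $\nu_\pm$ the integrals of $Y$ over them. Under either $P$ or $P_N$,

$$
r=\frac{\nu_-^2/\mu_-+\nu_+^2/\mu_+}{\mu_-+\mu_+}-\left(\frac{\nu_-+\nu_+}{\mu_-+\mu_+}\right)^2 .\tag{13}
$$

This function is $C/\kappa$-Lipschitz on the convex set where $|\nu_\pm|\le M\mu_\pm$ and $\mu_-+\mu_+\ge\kappa/4$.

### E.2 One split

**Lemma E.1.** There is $\delta=K(\varepsilon_N+\tau)$ with the following property. Let $\widehat B$ be a node of depth less than $q$, all of whose endpoints are within $\delta$ of those of a grid box $B$. Suppose that only the faces created by earlier splits differ, and that $f$ is not constant on $B$. Then $\widehat B$ is split within $\delta$ of a true threshold that lies strictly inside the corresponding side of $B$.

*Proof.* The argument uses only that $\delta$ is below a small multiple of a fixed power of $\kappa$. Its constants do not otherwise depend on $\delta$. We may therefore fix $\delta$ at the end and then choose $A'$.

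**Coarse localization.** We have $P(\widehat B\triangle B)\le q\delta$, so $P(\widehat B)\ge\kappa/2$. Let $r$ now denote population gain in $\widehat B$. By (13), its maximum $r_{\max}$ is at least $\kappa/2$.

Let $F=g_w/\beta$, evaluated at the empirical token of a split, and let $E=F-r$. By (12) and (13), every candidate satisfies

$$
|E|\le\bar E:=C\theta+K\sqrt{\varepsilon_N}.
$$

Since $r\le4M^2p(1-p)$, a split with $r\ge\kappa/4$ has $p\in[2c_0\kappa,1-2c_0\kappa]$ for a constant $c_0$. Call a split *central* if $p\in[c_0\kappa,1-c_0\kappa]$. By (12), both sides of a central split contain at least $c\kappa^2N\ge\sqrt N$ rows. Such a split therefore has the same empirical token as some candidate. It is also farther than $\delta$ from the edges of $\widehat B$, so it lies strictly inside the side of $B$.

Let $F_{\max}$ be the maximum of $F$ over candidates. Then $F_{\max}\ge r_{\max}-\bar E$. The chosen split, at position $p$ in its column, has

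$$
r(p)\ge r_{\max}-2\bar E-\tau\ge\kappa/4 .
$$

It is central, and its piece has length at least $\kappa-2\delta\ge\kappa/2$. On this piece,

$$
A_0^2+A_1^2\ge S(p)^2=p(1-p)r(p)\ge c\kappa^2 .
$$

Let $p_1$ be the nearer end of the piece and $p_2$ the other end. Write $p=(1-\lambda)p_1+\lambda p_2$ and $\Delta=|p-p_1|$, so that $\lambda\le2\Delta/\kappa$. Strong convexity in (4) gives

$$
c\kappa^3\Delta\le(1-\lambda)r(p_1)+\lambda r(p_2)-r(p).\tag{14}
$$

The right side is at most $2\bar E+\tau$, so $\Delta\le c_0\kappa$. Hence $p_1$ is central. It is thus a true threshold strictly inside the side of $B$.

**Fine localization.** We have

$$
r(p_1)\le F_{\max}-E(p_1),\qquad r(p_2)\le F_{\max}+\bar E,\qquad r(p)\ge F_{\max}-\tau-E(p).
$$

Substitution into (14) gives

$$
c\kappa^3\Delta\le\tau+|E(p)-E(p_1)|+4\bar E\Delta/\kappa.\tag{15}
$$

Between $p_1$ and $p$, the population vector $(\mu_\pm,\nu_\pm)$ changes by at most $C\Delta$. Apply (12) to the slab between these two splits. The change in the empirical vector differs from the population change by at most $C(\sqrt{\Delta\varepsilon_N}+\varepsilon_N)$. At each split, the two vectors differ by at most $C\sqrt{\varepsilon_N}$.

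On the convex set where $\mu_\pm\ge c\kappa^2$ and $|\nu_\pm|\le M\mu_\pm$, the function (13) has first and second derivatives bounded by $K$. The remaining part $g_v/\beta$ of the score is $K\theta$-Lipschitz there. The mean value theorem now yields

$$
|E(p)-E(p_1)|\le K\left(\sqrt{\Delta\varepsilon_N}+\varepsilon_N+(\theta+\sqrt{\varepsilon_N})\Delta\right).
$$

In (15), the terms linear in $\Delta$ are absorbed by the left side. We conclude that $\Delta\le K(\varepsilon_N+\tau)$. The distance in the original coordinate is no larger than $\Delta$, so we take this bound as $\delta$. ∎

### E.3 Proof of Proposition 4.1

Apply Lemma E.1 from the root, pairing the children of $\widehat B$ with the two grid boxes into which the true threshold divides $B$. No threshold is used twice on a path. Every path therefore reaches, within $q$ splits, a node paired with a grid box on which $f$ is constant.

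Let $\widetilde f$ take that constant value on that node. It differs from $f$ only within distance $\delta$ of a threshold, so

$$
\|\widetilde f-f\|_{L^2}^2\le8M^2q\delta\le K(\varepsilon_N+\tau).
$$

The final leaves refine these nodes. Hence the conditional mean $\bar f$ of $f$ on the leaves is at least as close to $f$ as $\widetilde f$ is.

Each leaf $Q$ contributes at most $C\varepsilon_N$ to $\|\widehat f-\bar f\|_{L^2}^2$. This follows from (12) if $P(Q)\ge\varepsilon_N$, and from boundedness otherwise. There are at most $2^L$ leaves. Adding the two errors proves the proposition. ∎

## F Assembly of the main theorem

Work on the event of Proposition 5.4. By Lemma C.1, the population iterate lies in the interior of $\mathcal G$ at some fixed index $s_0$. The population gradient is Lipschitz, and the gradient error tends to zero uniformly on bounded sets. Hence $\widehat w_{s_0}$ lies in a fixed bounded subset of $\mathcal G$ once $m\wedge n$ is large.

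We now apply Lemma C.2 inductively. Suppose that its conclusions hold at step $s$, with $\gamma s\le(m\wedge n)^{1/5}$. Then $\beta_s\le C(m\wedge n)^{1/15}\log(m\wedge n)$, and so $|\widehat w_s|\le m$. The gradient error $\delta_s$ satisfies

$$
\beta_s^2|\delta_s|\le\beta_s^2m^{-1/3}+C\beta_s^3n^{-1/4}\le C(m\wedge n)^{-1/20}\log^3(m\wedge n)\le c_1 .
$$

The lemma therefore applies for one more step. This proves (2) for $t\ge t_0$. On tokens bounded by $M$ we have $|g_w/\beta-r|\le C_M|v|/\beta$, which completes part (a).

For part (b), take $A=7A'$. If $t\ge C_M\kappa^{-A}$, then (2) gives the angle condition of Proposition 4.1. Greedy decoding is the case $\tau=0$.

Under sampled decoding, each node has at most $dN$ candidates. The chosen score falls more than $\log(dN^3)$ below the maximum with conditional probability at most $N^{-2}$. At most $N$ nodes are split. With probability at least $1-1/N$, we may therefore take

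$$
\tau=\log(dN^3)/\beta\le Ct^{-1/3}\log(dN).
$$

Proposition 4.1 gives the stated bound. ∎
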